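# Bridging Stable Rank and Sample Size with One Martingale: A Short Proof of the SRS-Sampling Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Data selection replaces a training set by a small weighted sample with nearly the same objective. The main theorem on Stable Rank related Stratified Sampling (SRS-Sampling) says that the sample size can be linear in the stable rank of the Gradient Trajectory (GT) matrix, with no dependence on the parameter dimension. Its original proof discretizes the training region and takes a union bound. In this paper, we give a shorter proof without discretization. A deterministic inequality bounds the largest sampling error by one scalar martingale plus a Gaussian width, and Cauchy–Schwarz bounds that width. The only concentration result we use is the scalar Azuma–Hoeffding inequality. The proof covers sampling with and without replacement, and it attains the stated $\epsilon^{-2}$ dependence, where the original anchor count yields $\epsilon^{-4}$. The original statement describes its region informally. We use the property of that region on which the original proof relies, and show that two broader readings are false.

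## 1 Introduction

**Data selection** seeks a small weighted subset whose loss is accurate at every parameter that training may visit. Sensitivity sampling provides such subsets, with a size governed by the pseudo-dimension of the model (Langberg & Schulman, 2010; Feldman & Langberg, 2011). For a deep network, this quantity is usually too large to be useful.

Local coresets ask for accuracy only near the current parameter. Building on the layered sampling of Chen (2009), Huang et al. (2021) group the data by loss and sample uniformly within each group. Their guarantee holds on a ball, and their sample size is linear in its dimension.

The paper *Bridging Between Stable Rank and Data Selection*, cited below as [SRS], keeps this sampler and restricts the guarantee to the region in which the gradient trajectory resides. Its Theorem 1 replaces the dimension by the stable rank of the GT matrix. This is the theorem that we prove.

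### 1.1 The Challenges and Our Contributions

The argument in [SRS] proves concentration for one parameter and one stratum. It then builds a grid of anchors, takes a union bound over strata and anchors, and interpolates. At precision $\epsilon$, the logarithm of the number of anchors already has order $\mathrm{sr}(D_T)/\epsilon^2$, up to a logarithm. Concentration costs a further factor $\epsilon^{-2}$. Thus Eq. (5) and Lemmas 3–4 of [SRS] give $\epsilon^{-4}$, although the theorem states $\epsilon^{-2}$. This leads to our question:

*Can the stated sample size be obtained directly, without anchors?*

There are two challenges. **First**, we must control the error at all parameters simultaneously. We reveal the sample one draw at a time, and represent the draws still to come by a Gaussian linear function. A comparison of two points bounds the cost of each step, and these costs sum to a scalar martingale.

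**Second**, we must bound the Gaussian term without paying for all $\mathrm{sr}(D_T)/\epsilon^2$ principal directions. Summing the residuals of a parameter over successive principal subspaces places its projection in an ellipsoid. One application of Cauchy–Schwarz then suffices.

The first step adapts known ideas from online learning. Rakhlin & Sridharan (2017) derive uniform tail bounds from deterministic regret inequalities. A Gaussian-width regret bound for non-convex Lipschitz losses appears in Hazan (Theorem 14.2), and the two-point comparison is a variant of the one in Maurer (2016). We prove the version we need from scratch.

Overall, the proof consists of three short lemmas, all proved in Section B.1. It uses no lemma of [SRS], and no covering number, chaining, symmetrization or Gaussian comparison theorem. Section A compares it with the standard alternatives.

## 2 Preliminaries

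Let $F=\frac1n\sum_{i=1}^n f_i$ with $n\ge2$. Translate the initial parameter $\theta_{\mathtt{ini}}$ to the origin, and let $\mathbb B=\mathbb B(0,R)\subset\mathbb R^d$. The losses are nonnegative on $\mathbb B$. We take $R>0$; for $R=0$ the same argument applies without the width term.

**Assumption 1** (Lipschitz Smoothness). *Each gradient $\nabla f_i$ is $L$-Lipschitz in the Euclidean norm.*

As in [SRS], put $\hbar=F(0)$, $M=\max_i\|\nabla f_i(0)\|$ and $m=\min_{\mathbb B}F>0$. For $\epsilon\in(0,1)$, write

$$G=M+LR,\qquad \kappa=\frac{\hbar+MR+LR^2}{\epsilon m}\ge1 .$$

Assumption 1 is used only to ensure that each $f_i$ is $G$-Lipschitz on $\mathbb B$.

The **GT matrix** $D_T\neq0$ has the gradients $g_0,\dots,g_{T-1}$ as its rows. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, and choose coordinates along the corresponding right singular vectors. Let $\Pi_k$ project onto the first $k$ coordinates, with $\Pi_k=I$ for $k\ge d$.

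**Definition 1** (Stable Rank; Rudelson & Vershynin, 2007). $\mathrm{sr}(D_T)=\sum_i\sigma_i^2/\sigma_1^2$.

In [SRS], the region $\mathbb T\subseteq\mathbb B$ is introduced as a local subspace containing the GT. The property used to bound its size comes from Lemma 5 there: for every precision $\delta$, it lies within $\delta R$ of the top $k$ singular directions once $k+1\ge\mathrm{sr}(D_T)/\delta^2$. We work with the largest set that has this property.

**Definition 2** (Trajectory Region). *For $r\ge1$, let*

$$\mathbb T_r=\Big\{\theta\in\mathbb B:\ \|\theta-\Pi_k\theta\|^2\le\frac{R^2r}{k+1}\ \text{ for all integers }k\ge0\Big\}.\tag{1}$$

The theorem of [SRS] is the case $r=\mathrm{sr}(D_T)$. One may also take a constant multiple, or any computed upper bound.

**Remark 1.** The region is fixed before the sample is drawn, as the union bound in [SRS] also requires. Section 4.2 treats the other readings of $\mathbb T$.

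Finally, the **Gaussian width** of a bounded nonempty set $W$ is $w(W)=\mathbb E\sup_{\theta\in W}\langle\gamma,\theta\rangle$, where $\gamma\sim\mathcal N(0,I_d)$. We use the following classical inequality (Hoeffding, 1963; Azuma, 1967). If $X_1,\dots,X_q$ are real martingale differences with $|X_s|\le c_s$ for constants $c_s$, then for $t\ge0$,

$$\Pr\Big[\sum_sX_s>t\Big(\sum_sc_s^2\Big)^{1/2}\Big]\le e^{-t^2/2}.\tag{2}$$

## 3 Method

We recall the sampler of [SRS]. Let $N=\lceil\log_2n\rceil$. Because $f_i(0)\le n\hbar$, the data are partitioned by the strata

$$P_0=\{i:f_i(0)\le\hbar\},\qquad P_j=\{i:2^{j-1}\hbar<f_i(0)\le2^j\hbar\},\quad 1\le j\le N .$$

Put $p_j=|P_j|/n$ and $b_j=2^j\hbar+2GR$.

---

**Algorithm 1** SRS-Sampling

**Input:** the losses, the accuracy $\epsilon$, and a size parameter $\Lambda>0$.

1. Set all weights $\mu_i$ to zero, and let $q_j=\big\lceil\Lambda\,\big(b_j/(2^j\epsilon m)\big)^2\big\rceil$.
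2. Independently for each nonempty $P_j$, make $q_j$ uniform draws from $P_j$, with or without replacement. Each draw adds $|P_j|/q_j$ to the weight of the chosen point. Without replacement, a stratum with $q_j\ge|P_j|$ is instead kept whole, with unit weights.

**Output:** the weights $\mu$ and the objective $\tilde F=\frac1n\sum_i\mu_if_i$.

---

Up to absolute constants, $q_j$ is the allocation in Lemma 1 of [SRS], with $\Lambda$ in place of the union-bound logarithm. We have $\sum_i\mu_i=n$ and $\mathbb E\tilde F=F$. Since $b_j/(2^j\epsilon m)\le2\kappa$, the sample size satisfies

$$\|\mu\|_0\le\min\{n,\ (N+1)(1+4\Lambda\kappa^2)\}.\tag{3}$$

## 4 Theoretical Analysis

Section 4.1 states the guarantee and the three lemmas behind it. Section 4.2 discusses the scope of the theorem and is not needed for its proof.

### 4.1 Loss Approximation without Anchors

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $r\ge1$. Run Algorithm 1 with*

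$$\Lambda=300\big(r\ln^2(ek)+\ln 2n\big),\qquad k=\lceil16\kappa^2r\rceil .$$

*The sample size is*

$$O\Big(\Big(\frac{\hbar+MR+LR^2}{m}\Big)^2\cdot\frac r{\epsilon^2}\cdot\log^3n\Big),$$

*and with probability at least $1-\frac1n$, we have $\tilde F(\theta)\in(1\pm\epsilon)F(\theta)$ for all $\theta\in\mathbb T_r$.*

The implied constant is absolute. We outline the proof here and give the details in Section B.1.

*From all parameters to one sum.* The first lemma is deterministic. For a distribution $\nu$, let $\nu(h)$ denote the mean of $h$ under $\nu$.

**Lemma 1.** *Fix a finite nonempty $W\subset\mathbb R^d$ and numbers $\ell_1,\dots,\ell_q\ge0$. Let $h_s:W\to\mathbb R$ be $\ell_s$-Lipschitz. There are distributions $\nu_s$ on $W$, each determined by $h_1,\dots,h_{s-1}$, such that*

$$\max_W\sum_{s=1}^qh_s\ \le\ \sum_{s=1}^q\nu_s(h_s)+\Big(2\pi\sum_{s=1}^q\ell_s^2\Big)^{1/2}w(W).\tag{4}$$

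*The sampling error.* Take $h_s$ to be the change in the conditional expectation of $\tilde F$ at the $s$-th draw. The left side of (4) is then the largest value of $\tilde F-F$. The first sum on the right is a scalar martingale, so (2) applies.

**Lemma 2.** *Fix a nonempty $W\subseteq\mathbb B$, and suppose $\Lambda\ge300\,(w(W)^2/R^2+\ln2n)$. With probability at least $1-\frac1n$, we have $|\tilde F-F|\le\epsilon m$ at every point of $\mathbb B$ within distance $R/(4\kappa)$ of $W$.*

*The trajectory region.* We apply Lemma 2 to $W=\Pi_k\mathbb T_r$. Its width depends on $k$ only through a logarithm, which is where the second factor $\epsilon^{-2}$ is saved.

**Lemma 3.** *For every integer $k\ge1$, we have $w(\Pi_k\mathbb T_r)\le R\sqrt r\,\ln(ek)$.*

### 4.2 The Region Containing the Gradient Trajectory

**What is covered.** Section B.5 of [SRS] assumes that $R$ has order $\eta T\sigma_1$, where $\eta$ is the learning rate. A weaker condition already places the trajectory in our region. The guarantee also holds if $\mathbb T$ is instead defined by the anchor count in Eq. (5) of [SRS].

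**Proposition 1.**

*(a) Suppose the iterates $\theta_t=-\eta\sum_{s<t}g_s$ lie in $\mathbb B$, and $\eta\sqrt T\sigma_1\le CR$ with $C\ge1$. For $r=C^2\,\mathrm{sr}(D_T)$, the convex set $\mathbb T_r$ contains every iterate. It also contains the whole principal ball $\Pi_{\lfloor r\rfloor}\mathbb B$.*

*(b) Let $r\ge1$ and let $\mathbb T\subseteq\mathbb B$ be fixed. Suppose that for every $\delta\in(0,\frac12]$ it has a $\delta R$-net $V\subseteq\mathbb T$ with $\ln|V|=O(r\delta^{-2}\ln\frac1\delta)$. Then Algorithm 1 achieves the guarantee of Theorem 1 on $\mathbb T$ with $O(\kappa^2r\log^4n)$ points.*

**What cannot be covered.** The informal description of $\mathbb T$ might suggest the entire span of the gradients, or a trajectory generated after sampling. The theorem is false under either reading.

**Proposition 2.** *For each choice of $\mathbb T$ below, there are instances with arbitrarily large $n$ and*

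$$R=1,\quad \hbar,M,L,1/m=O(1),\quad \mathrm{sr}(D_T)\le2,\quad \eta T\sigma_1=\Theta(1),\quad \epsilon=n^{-3/7},$$

*on which Algorithm 1, run without replacement, fails whenever it keeps at most $n/2$ points.*

*(a) $\mathbb T$ is the intersection of $\mathbb B$ with the span of the gradients. In the example, this span has dimension $\epsilon^{-2}$.*

*(b) $\mathbb T$ is the trajectory of gradient descent on the sampled objective $\tilde F$.*

On these instances, the claimed sample size would be $\tilde O(n^{6/7})$. Part (a) also shows that closeness to one subspace of dimension $\mathrm{sr}(D_T)/\epsilon^2$ is not enough: the property in Definition 2 must be used at more than one precision. Both propositions are proved in Section B.2.

## 5 Conclusion

The SRS-Sampling guarantee follows from a telescoping inequality, one scalar martingale bound and Cauchy–Schwarz. The argument keeps the original sampler and its allocation across strata, and gives the stated dependence on the stable rank and the accuracy. It needs only Lipschitz continuity on the local ball, so it also applies to non-smooth losses.

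## A Other Related Works

**Uniform convergence.** We know of no earlier argument for Theorem 1 other than the one in [SRS], which follows Huang et al. (2021). Two standard routes could replace our Lemmas 1 and 2. One is chaining, which repeats the anchor argument at many scales (see Dirksen, 2015, for a martingale version). The other combines symmetrization (Bartlett & Mendelson, 2002), vector contraction (Maurer, 2016) and bounded differences (McDiarmid, 1989), followed by a separate comparison for sampling without replacement (Hoeffding, 1963). Lemma 1 is no longer than the contraction step alone. Because it holds for every outcome of the sample, the scalar inequality (2) replaces the other three steps.

**Perturbed leaders.** Lemma 1 is a regret bound for Follow the Perturbed Leader (Hannan, 1957; Kalai & Vempala, 2005). Suggala & Netrapalli (2020) analyze this method for non-convex Lipschitz losses. The closest result is Hazan's Theorem 14.2, which uses a Gaussian perturbation of fixed variance and a be-the-leader argument. We let the variance decrease with the number of remaining steps, as in the random playout of Rakhlin et al. (2012), so that the bound telescopes directly. For the passage from regret to generalization, see also Lugosi & Neu (2023). The martingale treatment of sampling without replacement goes back to Serfling (1974).

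## B Proofs

### B.1 The Guarantee for SRS-Sampling

**Proof of Lemma 1.** Let $\gamma,\gamma'$ be independent standard Gaussian vectors. Take any $u:W\to\mathbb R$ and any $\ell$-Lipschitz $h$. Let $x$ maximize $u$, and let $y$ maximize $u+h$. We have $u(x)\ge u(y)$ and $\mathbb E\max\{\langle\gamma',x\rangle,\langle\gamma',y\rangle\}=\|x-y\|/\sqrt{2\pi}$. Restricting the maximum to $\{x,y\}$ therefore gives

$$\mathbb E\max_W\big(u+\sqrt{2\pi}\,\ell\langle\gamma',\cdot\rangle\big)\ \ge\ u(y)+\ell\|x-y\|\ \ge\ \max_W(u+h)-h(x).\tag{5}$$

Define

$$\tau_s=\Big(2\pi\sum_{t>s}\ell_t^2\Big)^{1/2},\qquad \Phi_s=\mathbb E\max_W\big(h_1+\dots+h_s+\tau_s\langle\gamma,\cdot\rangle\big).$$

Apply (5) with $h=h_s$ and $u=h_1+\dots+h_{s-1}+\tau_s\langle\gamma,\cdot\rangle$. Let $\nu_s$ be the law of the maximizer $x$, with ties broken by a fixed order on $W$. It is determined by $h_1,\dots,h_{s-1}$.

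The vector $\tau_s\gamma+\sqrt{2\pi}\,\ell_s\gamma'$ has the law of $\tau_{s-1}\gamma$. Averaging (5) over $\gamma$ thus yields $\Phi_{s-1}\ge\Phi_s-\nu_s(h_s)$. Summing over $s$ proves (4), since $\Phi_0=\tau_0w(W)$ and $\Phi_q=\max_W\sum_sh_s$. $\square$

**Proof of Lemma 2.** Reveal the draws one at a time, and let $\mathbb E_s$ denote expectation given the first $s$ draws. Put $h_s=\mathbb E_s\tilde F-\mathbb E_{s-1}\tilde F$, so that $\sum_sh_s=\tilde F-F$.

Suppose draw $s$ is the $t$-th draw from $P_j$, and it selects the index $I$. Then

$$h_s=(1-\rho)\frac{p_j}{q_j}\big(f_I-\mathbb E_{s-1}f_I\big)\qquad\text{for some }\rho\in[0,1].$$

With replacement, $\rho=0$. Without replacement, each undrawn point of $P_j$ is chosen later with probability $\rho=(q_j-t)/(|P_j|-t)$. The stratum then contributes $\frac{p_j}{q_j}\big[(1-\rho)\sum_{i\text{ drawn}}f_i+\rho\sum_{i\in P_j}f_i\big]$ to $\mathbb E_s\tilde F$, which gives the formula.

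On $\mathbb B$, each loss in $P_j$ is $G$-Lipschitz and takes values in $[0,b_j]$. With $c_s=p_jb_j/q_j$, it follows that $|h_s|\le c_s$ and that $h_s$ is $(c_s/R)$-Lipschitz.

As in Huang et al. (2021), averaging the inequality $2^j\le1+2f_i(0)/\hbar$, valid for $i\in P_j$, gives $\sum_j2^jp_j\le3$. Hence

$$\sum_sc_s^2\le\sum_j\frac{p_j^2b_j^2}{q_j}\le\frac{(\epsilon m)^2}{\Lambda}\sum_j(2^jp_j)^2\le\frac{9(\epsilon m)^2}{\Lambda}.$$

First let $W$ be finite, and apply Lemma 1 with $\ell_s=c_s/R$. Since $\nu_s$ is determined by the first $s-1$ draws, the numbers $\nu_s(h_s)$ are martingale differences bounded by $c_s$. Apply (2) with $t=\sqrt{2\ln2n}$, and repeat the argument for the functions $-h_s$. With probability at least $1-\frac1n$,

$$\sup_W|\tilde F-F|\le\frac{3\epsilon m}{\sqrt\Lambda}\Big(\sqrt{2\pi}\,\frac{w(W)}R+\sqrt{2\ln2n}\Big)\le3\epsilon m\sqrt{\frac{2\pi+2}{300}}\le\frac{\epsilon m}2 .$$

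The bound $\epsilon m/2$ extends to arbitrary $W$ by continuity, on exhausting a countable dense subset by increasing finite sets.

Finally, $\tilde F-F$ is $2G$-Lipschitz on $\mathbb B$. Moving a distance $R/(4\kappa)$ changes it by at most $GR/(2\kappa)\le\epsilon m/2$. $\square$

**Proof of Lemma 3.** We may assume $k\le d$. Let $H=\sum_{j=1}^k1/j\le\ln(ek)$. For $x\in\mathbb T_r$, summing the constraints (1) gives

$$\sum_{i=1}^ki\,x_i^2=\sum_{j=1}^k\sum_{i=j}^kx_i^2\le\sum_{j=1}^k\frac{R^2r}j=R^2rH .$$

By Cauchy–Schwarz and Jensen's inequality,

$$w(\Pi_k\mathbb T_r)\le R\sqrt{rH}\ \,\mathbb E\Big(\sum_{i=1}^k\frac{\gamma_i^2}i\Big)^{1/2}\le R\sqrt r\,H.\qquad\square$$

**Proof of Theorem 1.** Take $W=\Pi_k\mathbb T_r\subseteq\mathbb B$. By (1), every point of $\mathbb T_r$ is within $R\sqrt{r/k}\le R/(4\kappa)$ of $W$. Lemmas 2 and 3 give $|\tilde F-F|\le\epsilon m\le\epsilon F$ throughout $\mathbb T_r$, with probability at least $1-\frac1n$.

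If $\kappa^2r\ge n$, the size bound follows from $\|\mu\|_0\le n$. Otherwise $\ln(ek)=O(\log n)$, and (3) gives $\|\mu\|_0=O(\kappa^2r\log^3n)$. $\square$

### B.2 The Scope of the Guarantee

**Proof of Proposition 1.** (a) The constraints in (1) are convex. Write $\theta_t=-\eta D_T^\top a$ with $a\in\{0,1\}^T$. Since $(k+1)\sigma_{k+1}^2\le\sigma_1^2\,\mathrm{sr}(D_T)$,

$$\|\theta_t-\Pi_k\theta_t\|^2\le\eta^2T\sigma_{k+1}^2\le\frac{C^2R^2\,\mathrm{sr}(D_T)}{k+1}.$$

For a point of $\Pi_{\lfloor r\rfloor}\mathbb B$, the constraint in (1) is automatic when $k+1\le r$, and the residual vanishes otherwise.

(b) Let $V_0=\{0\}$, and for $j\ge1$ let $V_j$ be the net for $\delta=2^{-j}$. Each point of $V_j$ is within $2^{1-j}R$ of $V_{j-1}$. The expected maximum of $K$ centered Gaussians of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\ln K}$. Therefore

$$w(V_j)\le w(V_{j-1})+2^{1-j}R\sqrt{2\ln|V_j|}\le w(V_{j-1})+O(R\sqrt{rj}).$$

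Apply Lemma 2 to $V_J$ with $J=\lceil\log_24\kappa\rceil$ and $\Lambda=O(rJ^3+\log n)$. As in Theorem 1, we may assume $\kappa^2r<n$, and (3) gives the size bound. $\square$

**Proof of Proposition 2.** For a large integer $a$, set $n=a^7$, $d=a^6$ and $\epsilon=a^{-3}$. By comparing volumes, a maximal $\frac12$-separated subset of the unit ball containing $0$ has at least $2^d$ points. Since $\binom n{a^5}<2^d$, we can assign a distinct nonzero point $c_S$ of this set to each set $S$ of $a^5$ indices. Define

$$f_i^0(\theta)=1+\sum_{S\ni i}\big(1-16\|\theta-c_S\|^2\big)_+^2 .$$

The supports of the summands have disjoint interiors. Hence $1\le f_i^0\le2$, the gradient of $f_i^0$ is $128$-Lipschitz, and $f_i^0=1$ on $\mathbb B(0,\frac14)$.

Every sample $Q$ of at most $n/2$ points misses some set $S(Q)$. At $c_{S(Q)}$, the sampled objective for these losses is $1$, while the full objective is $1+a\epsilon$. The modifications below keep $\frac12\le f_i\le3$ on $\mathbb B$ and leave a gap of at least $a\epsilon/2>3\epsilon$. So the guarantee fails whenever $c_{S(Q)}\in\mathbb T$.

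(a) Add $\langle z,\theta\rangle+\frac12\theta^\top A\theta$ to every $f_i^0$. Here $\|z\|=\frac14$, no coordinate of $z$ vanishes, and $A$ is diagonal with distinct entries in $[\frac12,1]$. The gap is unchanged.

Run $T=d$ steps of gradient descent with $\eta=T^{-3/2}$. The iterates stay in $\mathbb B(0,\frac14)$, and $g_t=(I-\eta A)^tz$ whatever the sample. By the Vandermonde determinant, these gradients span $\mathbb R^d$, so $\mathbb T=\mathbb B$.

Each coordinate of $g_t$ is between $\frac34$ and $1$ times the corresponding coordinate of $z$. Thus

$$\tfrac34\sqrt T\|z\|\le\sigma_1\le\|D_T\|_F\le\sqrt T\|z\|,$$

which gives $\mathrm{sr}(D_T)\le2$ and $\eta T\sigma_1=\Theta(1)$.

(b) Choose generic vectors $u_i$ of norm less than $\frac14$, so that their averages $y_Q$ over the nonempty index sets $Q$ are distinct and nonzero. Choose a smooth, compactly supported $\psi$ that vanishes near $0$ and satisfies $\nabla\psi(y_Q)=c_{S(Q)}-2y_Q$ whenever $|Q|\le n/2$. Set

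$$f_i(\theta)=f_i^0(\theta)-\frac{\langle u_i,\theta\rangle+\psi(\theta)}{\eta}.$$

For large $\eta$, the added term and its first two derivatives are arbitrarily small on $\mathbb B$.

All losses equal $1$ at the origin, so there is one stratum and $\tilde F$ is the average over $Q$. Gradient descent on $\tilde F$ with learning rate $\eta$ gives $\theta_1=y_Q$ and $\theta_2=c_{S(Q)}$. With $T=2$, we have $\mathrm{sr}(D_T)\le2$. The rows of $-\eta D_T$ are $y_Q$ and $c_{S(Q)}-y_Q$, so $\eta T\sigma_1=\Theta(1)$. $\square$
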